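# Integrated Gradients Remains Unique When the Paths May Depend on the Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Integrated gradients is known to be the only symmetry-preserving, affine scale invariant attribution method that follows one monotone path chosen independently of the model. We prove uniqueness in a much larger class. Suppose the input and the baseline differ in $m$ features. An additive method with these two properties must be integrated gradients if each of its attributions is an average over at most $m-2$ monotone paths. The paths and their weights may depend on the model in any way. The bound is exact, because $m-1$ such paths reproduce the Shapley–Shubik method. We also find the exact bound for fixed paths. Finally, assuming neither symmetry nor scale invariance, we determine which additive methods can be computed along a single model-dependent path.

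## 1. Motivation and Summary of Results

We ask how large a class of attribution methods can be while still having *integrated gradients as its only symmetric member*.

**Definition 1.** An *attribution method* assigns a vector $A_F(x,x')\in\mathbb R^n$ to a model $F:\mathbb R^n\to\mathbb R$, an input $x$ and a baseline $x'$. We write $A(F)$ when the pair $(x,x')$ is fixed. A *path* is a continuous curve $\gamma$ from $x'$ to $x$ whose coordinates are all monotone. Its attribution is given by the Stieltjes integrals
$$P_i^\gamma(F)=\int \partial_iF(\gamma(t))\,d\gamma_i(t).$$
*Integrated gradients* (IG) is the attribution of the straight segment.

Sundararajan, Taly and Yan (2017, Theorem 1) stated that no other path method preserves symmetry. Lerma and Lucas (2021) showed that this needs a further hypothesis. Lundstrom and Razaviyayn (2023, Theorem 3) proved it under affine scale invariance.

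The corrected theorem concerns one path, chosen before the model is seen. Two kinds of method escape it. The first averages several paths, as the Shapley–Shubik method does. Sundararajan et al. already noted that averaging admits other symmetric methods. The second adapts the path to the model. Kapishnikov et al. (2021) introduced such methods, gave one that preserves symmetry, and left additivity and uniqueness for further study.

We allow both freedoms at once and find exactly where uniqueness ends. Call feature $i$ *active* if $x_i\ne x_i'$, and let $m$ be the number of active features. For additive, symmetry-preserving, affine scale invariant methods, Section 4 establishes the following.

| Choice of paths | IG is unique with at most | Another method exists with |
|---|---|---|
| Depends on the model | $m-2$ paths | $m-1$ paths |
| Independent of the model | $m-1$ paths | $m$ paths |

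The theorem of Lundstrom and Razaviyayn is the one-path case of the second row.

The first row follows from a stronger statement about signs. Every competing method gives positive attribution to $m-1$ features of some model on which no path does so for two features (Theorem 2). Section 4.3 drops symmetry and scale invariance and characterizes the additive methods that use one adaptive path. Section 5 treats ReLU networks.

**Remark 1.** Unless stated otherwise, models range over a vector space $\mathcal F\subseteq C^1(\mathbb R^n)$. We assume that $\mathcal F$ is closed under permutations and invertible featurewise affine changes of the input, and is dense in the $C^1$ norm on compact sets. Polynomials, analytic functions and all $C^1$ functions qualify. So do sigmoid networks with one hidden layer of arbitrary width and a linear output (Hornik, 1991). Implementation Invariance is built in, because methods act on functions.

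## 2. Three Axioms

All three axioms are standard, and IG satisfies them.

**Axiom: Additivity.** $A(F+G)=A(F)+A(G)$.

This is a weak form of Linearity. It holds automatically when the paths are fixed. When they depend on the model, it requires the explanation of a sum of networks to agree with the explanations of its parts.

**Axiom: Symmetry-Preserving.** Let $\sigma_{ij}$ exchange coordinates $i$ and $j$. If $F\circ\sigma_{ij}=F$, $x_i=x_j$ and $x'_i=x'_j$, then $A_i(F)=A_j(F)$.

This is the original axiom of Sundararajan et al. We do not assume the stronger property that relabeling the features of an arbitrary model relabels its attributions.

**Axiom: Affine Scale Invariance (ASI).** If $T(y)=(c_1y_1+d_1,\dots,c_ny_n+d_n)$ with all $c_i\neq0$, then $A_{F\circ T^{-1}}(Tx,Tx')=A_F(x,x')$.

## 3. Adaptive Path Ensembles

**Definition 2.** A method is an *adaptive $k$-path ensemble* at $(x,x')$ if, for every model $F$, there are paths $\gamma^1,\dots,\gamma^k$ and weights $w_r\ge0$ with sum one such that
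$$A(F)=\sum_{r=1}^k w_rP^{\gamma^r}(F).$$
It is a *fixed $k$-path ensemble* if the same paths and weights serve every model.

No continuity or measurability is required of the dependence on $F$. Weights may vanish, so $k$ is an upper bound on the number of paths.

For a fixed pair, label the active features $1,\dots,m$ and use the coordinates $z_i=(y_i-x'_i)/(x_i-x'_i)$. The box between baseline and input becomes $Q=[0,1]^m$. Paths become nondecreasing curves from $\mathbf 0$ to $\mathbf 1$, and their attributions are unchanged. Two points are *incomparable* if each exceeds the other in some coordinate. No path contains two incomparable points, and distinct points with the same coordinate sum are incomparable.

**Definition 3.** A method is *admissible* at $(x,x')$ if it is additive, gives zero to inactive features, and satisfies, for every model,
$$\sum_{i=1}^m A_i(F)=F(\mathbf 1)-F(\mathbf 0)\qquad\text{(Completeness)}$$
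and
$$\min_Q\partial_iF\le A_i(F)\le\max_Q\partial_iF\qquad(i\le m).$$

Every additive adaptive ensemble is admissible. So is the average of $P^\gamma$ under any fixed probability distribution on paths.

Admissible methods have an integral representation of the kind used in cost sharing by Friedman and Moulin (1999). Appendix A includes a proof.

**Proposition 1.** *If $A$ is admissible, there are unique probability measures $\mu_1,\dots,\mu_m$ on $Q$ such that*
$$A_i(F)=\int_Q\partial_iF\,d\mu_i. \tag{1}$$
*This formula extends $A$ to $C^1(\mathbb R^m)$, and the extension satisfies Completeness. If $A$ is also symmetry-preserving and satisfies ASI, then the extension satisfies*
$$F\circ\sigma_{ij}=F\ \Longrightarrow\ A_i(F)=A_j(F). \tag{2}$$

We call $K=\bigcup_i\operatorname{supp}\mu_i$ the *support* of the method.

## 4. Uniqueness of Integrated Gradients

### 4.1. The Exact Number of Paths

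**Theorem 1.** *Let $A$ be additive, symmetry-preserving and affine scale invariant. Let $(x,x')$ have $m\ge2$ active features. Suppose that at this pair $A$ is either*

*(a) an adaptive $k$-path ensemble with $k\le m-2$, or*

*(b) a fixed $k$-path ensemble with $k\le m-1$.*

*Then $A_F(x,x')=\mathrm{IG}_F(x,x')$ for every model $F$.*

When $m\le1$, every admissible method already equals IG. For larger $m$, neither bound can be raised.

**Proposition 2.** *Each of the following methods satisfies the three axioms and differs from IG at every pair with $m\ge2$.*

*(a) The Shapley–Shubik method. It is an adaptive $(m-1)$-path ensemble.*

*(b) The fixed $m$-path ensemble that first moves one uniformly chosen active feature to its input value and then moves the rest along a straight segment.*

Theorem 1 is proved in Appendix A. Appendix D proves Proposition 2 and shows that the three axioms and the monotonicity of the paths are all needed.

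**Remark 2.** Pairs with $m=n$ are dense. Hence, if attributions are continuous in the input, a method that satisfies the axioms and is everywhere an adaptive $(n-2)$-path ensemble equals IG at every pair.

### 4.2. The Signs Already Single Out Integrated Gradients

Say that an attribution *credits* a feature if it gives that feature a strictly positive value.

Consider first an example with $m=3$. Put
$$f_i(z)=64\,(z_i-\tfrac12)_+^2\prod_{j\ne i}(\tfrac12-z_j)_+^2 .$$
The model $f_1+f_2$ equals one at $(1,0,0)$ and $(0,1,0)$, and zero at the other corners. Shapley–Shubik returns $(\frac16,\frac16,-\frac13)$, so it credits features 1 and 2. A path can credit feature $i$ only by visiting $\{f_i>0\}$. Points of two such regions are incomparable, so no path credits both features.

The same obstruction, with $m-1$ features, affects every competitor of IG, however close to IG it is.

**Theorem 2.** *Let $A$ be symmetry-preserving and affine scale invariant. Suppose it is admissible and differs from IG at a pair with $m\ge2$ active features. Then there is a model $F\in\mathcal F$ such that*

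1. *$A(F)$ credits at least $m-1$ features;*
2. *for every path $\gamma$, the attribution $P^\gamma(F)$ credits at most one feature.*

On this model, an average of $k$ paths credits at most $k$ features. This gives Theorem 1(a), even if the paths only have to match the signs of the attributions.

The proof, in Appendix A, separates two ways of leaving the straight segment. Either one feature moves strictly ahead of all the others, or two features move together away from the diagonal. The example above is the pattern for the first case. The second case uses models whose gradients concentrate near a hyperplane $z_i=z_j$.

### 4.3. One Adaptive Path, Without Symmetry

For a single adaptive path we can say exactly what Additivity permits. In this subsection $\mathcal F=C^1(\mathbb R^n)$, and neither symmetry nor ASI is assumed.

**Theorem 3.** *An admissible method is an adaptive one-path ensemble if and only if any two incomparable points of its support differ in exactly two coordinates.*

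The proof shows that such a method follows one fixed path except on countably many stretches. On each stretch, only two features move.

**Corollary 1.** *Let $m\ge3$ and let $A$ be additive. Suppose each $A(F)$ is the attribution of a path, possibly depending on $F$, whose active coordinates are all strictly monotone. Then one path serves every model.*

Both statements are proved in Appendix B.

## 5. Applying the Theorem to ReLU Networks

Fix $(x,x')$. Let $\mathcal G\supseteq\mathcal F$ be a vector space of locally Lipschitz functions, each of which is $C^1$ near almost every point of the straight segment. A piecewise affine ReLU network has this property whenever it is differentiable at almost every point of the segment, because it is affine near each point of differentiability.

For $F\in\mathcal G$, we allow a path $\gamma$ only if $F$ is differentiable along it almost everywhere with respect to $\sum_i|d\gamma_i|$.

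**Proposition 3.** *An additive adaptive ensemble on $\mathcal G$ that equals IG on $\mathcal F$ equals IG on $\mathcal G$.*

Thus Theorem 1 extends to these networks. The proof is in Appendix C.

## 6. Other Related Work

IG is the cost-sharing method of Aumann and Shapley (1974). Friedman (2004) represented additive cost-sharing methods as averages of fixed paths, and Lundstrom, Huang and Razaviyayn (2022) carried this over to attribution. Those results do not restrict the number of paths. Sun and Sundararajan (2011) studied path methods under ASI and anonymity. Lundstrom and Razaviyayn (2023) also characterize IG through proportionality, through symmetric monotonicity, and through its values on monomials. We assume none of these.

Testing symmetry on products of truncated one-variable functions is an idea of Sundararajan et al. (2017), made rigorous by Lerma and Lucas (2021). Our first construction adapts it by mixing increasing and decreasing factors. Proposition 2(a) applies Fenchel's refinement of Carathéodory's theorem.

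## 7. Conclusion

The uniqueness of integrated gradients does not require a single path, or paths chosen independently of the model. Under the three axioms it holds for up to $m-2$ freely chosen paths per model, and it fails at $m-1$.

Two questions remain. We have not described the additive adaptive ensembles with an intermediate number of paths when symmetry is dropped. We also do not know the best quantitative bound on the distance to IG for methods that are only approximately such ensembles.

## References

- Aumann, R. J. and Shapley, L. S. *Values of Non-Atomic Games*. Princeton University Press, 1974.
- Fenchel, W. Über Krümmung und Windung geschlossener Raumkurven. *Math. Ann.* 101:238–252, 1929.
- Friedman, E. J. Paths and consistency in additive cost sharing. *Int. J. Game Theory* 32:501–518, 2004.
- Friedman, E. and Moulin, H. Three methods to share joint costs or surplus. *J. Econ. Theory* 87:275–312, 1999.
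- Hanner, O. and Rådström, H. A generalization of a theorem of Fenchel. *Proc. Amer. Math. Soc.* 2:589–593, 1951.
- Hornik, K. Approximation capabilities of multilayer feedforward networks. *Neural Networks* 4:251–257, 1991.
- Kapishnikov, A., Venugopalan, S., Avci, B., Wedin, B., Terry, M. and Bolukbasi, T. Guided integrated gradients: an adaptive path method for removing noise. *CVPR*, 2021.
- Lerma, M. and Lucas, M. Symmetry-preserving paths in integrated gradients. arXiv:2103.13533, 2021.
- Lundstrom, D., Huang, T. and Razaviyayn, M. A rigorous study of integrated gradients method and extensions to internal neuron attributions. *ICML*, 2022.
- Lundstrom, D. and Razaviyayn, M. Four axiomatic characterizations of the integrated gradients attribution method. arXiv:2306.13753, 2023.
- Sun, Y. and Sundararajan, M. Axiomatic attribution for multilinear functions. arXiv:1102.0989, 2011.
- Sundararajan, M., Taly, A. and Yan, Q. Axiomatic attribution for deep networks. *ICML*, 2017.

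## A. Proof of Theorems 1 and 2

### A.1. Proof of Proposition 1

Admissibility gives
$$|A_i(F)-A_i(G)|\le\max_Q|\partial_iF-\partial_iG|.$$
So $A(F)$ depends only on the function that $F$ induces on $Q$. By density, $A$ extends continuously to $C^1(\mathbb R^m)$. The extension is additive and continuous, hence linear. It retains Completeness and the bounds in Definition 3.

For a polynomial $g$, choose a polynomial $F$ with $\partial_iF=g$ and put $L_i(g)=A_i(F)$. This is well defined and linear, and it lies between $\min_Qg$ and $\max_Qg$. By the Weierstrass and Riesz theorems, $L_i$ is integration against a unique probability measure $\mu_i$. Polynomials are $C^1$-dense on $Q$, so (1) follows.

Under ASI, we may take the baseline to be zero and the input to be the indicator vector of the active features. The symmetry axiom then applies to any two active features. If $F\circ\sigma_{ij}=F$ and $G\in\mathcal F$ approximates $F$, then so does the symmetric model $(G+G\circ\sigma_{ij})/2$. Passing to the limit gives (2). ∎

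Completeness for functions of $z_i$ alone also shows that
$$\text{the $i$th marginal of $\mu_i$ is Lebesgue measure on }[0,1]. \tag{3}$$

For the rest of this appendix, $A$ satisfies the hypotheses of Theorem 2. We first construct the required model in $C^1(\mathbb R^m)$. Let $D=\{t\mathbf 1:0\le t\le1\}$.

### A.2. A Lead or a Tie

**Lemma 1.** *At least one of the following holds.*

- *(Lead) For some $i$, $\mu_i\{z:z_i>z_j\text{ for all }j\ne i\}>0$.*
- *(Tie) For some $i\ne j$, $\mu_i(\{z:z_i=z_j\}\setminus D)>0$.*

*Proof.* Let $S_\beta(z)=\beta^{-1}\log\sum_je^{\beta z_j}$. Since $S_\beta(\mathbf 1)-S_\beta(\mathbf 0)=1$, Completeness gives
$$\sum_i\int\partial_iS_\beta\,d\mu_i=1.$$
Each integrand lies in $[0,1]$. As $\beta\to\infty$, it tends to $1/r$ if $z_i$ is one of exactly $r$ maximal coordinates, and to zero otherwise.

Suppose both alternatives fail. Then this limit vanishes $\mu_i$-almost everywhere off $D$, and it equals $1/m$ on $D$. Dominated convergence gives $\sum_i\mu_i(D)=m$, so every $\mu_i$ is concentrated on $D$. By (3), every $\mu_i$ is uniform on $D$. Hence $A=\mathrm{IG}$, a contradiction. ∎

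### A.3. The Case of a Lead

For $c\in(0,1)$ and $i=1,\dots,m$, put
$$U_i=\{z:z_i>c,\ z_j<c\text{ for all }j\ne i\},\qquad f_i(z)=(z_i-c)_+^2\prod_{j\ne i}(c-z_j)_+^2 .$$
The set in (Lead) is covered by the sets $U_i$ with rational $c$. So we can fix $c$ such that $\mu_i(U_i)>0$ for some $i$.

The derivative $\partial_if_i$ is positive on $U_i$ and zero elsewhere. Hence $\alpha_i=A_i(f_i)$ is positive exactly when $\mu_i(U_i)>0$. The function $f_i$ vanishes at $\mathbf 0$ and $\mathbf 1$ and is symmetric in the variables other than $i$. Completeness and (2) give
$$A_j(f_i)=-\frac{\alpha_i}{m-1}\qquad(j\ne i).$$
Applying (2) to $f_i+f_j$ gives
$$\alpha_i-\frac{\alpha_j}{m-1}=\alpha_j-\frac{\alpha_i}{m-1}.$$
Thus all the $\alpha_i$ have a common value $\alpha>0$.

Let $F=f_1+\dots+f_{m-1}$. For $i<m$,
$$A_i(F)=\alpha-(m-2)\frac{\alpha}{m-1}=\frac{\alpha}{m-1}>0 .$$
For every $i\le m$ we have $\partial_iF\le0$ outside $U_i$. A path therefore credits $i$ only if it meets $U_i$. Points of different sets $U_i$ are incomparable, so a path credits at most one feature.

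### A.4. The Case of a Tie

Here necessarily $m\ge3$. Let $\tau_{ij}$ be the restriction of $\mu_i$ to $\{z_i=z_j\}$, and write $\tau_{ij}(\chi)=\int\chi\,d\tau_{ij}$. For $\chi\in C^1(\mathbb R^m)$ and $\varepsilon>0$, define
$$R^\varepsilon_{ij}[\chi](z)=\varepsilon\tanh\Big(\frac{z_i-z_j}{\varepsilon}\Big)\chi(z).$$
Uniformly on $Q$,
$$\nabla R^\varepsilon_{ij}[\chi]=\operatorname{sech}^2\Big(\frac{z_i-z_j}{\varepsilon}\Big)\,\chi\,(e_i-e_j)+O(\varepsilon), \tag{4}$$
where $e_1,\dots,e_m$ are the standard basis vectors. By dominated convergence,
$$\lim_{\varepsilon\to0}A(R^\varepsilon_{ij}[\chi])=\tau_{ij}(\chi)\,e_i-\tau_{ji}(\chi)\,e_j. \tag{5}$$
These functions vanish at $\mathbf 0$ and $\mathbf 1$, so Completeness gives $\tau_{ij}=\tau_{ji}$.

**Lemma 2.** *Let a permutation $\pi$ act on points by moving coordinate $i$ to position $\pi(i)$. If $p\in\operatorname{supp}\tau_{ij}$, then $\pi p\in\operatorname{supp}\tau_{\pi(i)\pi(j)}$.*

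*Proof.* It suffices to treat transpositions. The transposition $\sigma_{ij}$ fixes both $p$ and $\{i,j\}$.

For $k\notin\{i,j\}$, the function
$$R^\varepsilon_{ij}[\chi]+R^\varepsilon_{ik}[\chi\circ\sigma_{jk}]$$
is invariant under $\sigma_{jk}$. By (2) and (5), $\tau_{ij}(\chi)=\tau_{ik}(\chi\circ\sigma_{jk})$ for every $\chi$. So $\sigma_{jk}$ carries $\tau_{ij}$ to $\tau_{ik}$. Since $\tau_{ij}=\tau_{ji}$, this covers every transposition with exactly one index in $\{i,j\}$.

Finally, let $k,l\notin\{i,j\}$ be distinct. Apply $\sigma_{jk}$, then $\sigma_{kl}$, then $\sigma_{lj}$. The pair $\{i,j\}$ becomes $\{i,k\}$, then $\{i,l\}$, then $\{i,j\}$, so each step is of the type just treated. The composite is $\sigma_{kl}$. ∎

By (Tie), there is a point $p\in\operatorname{supp}\tau_{ij}\setminus D$ for some $i\ne j$. Let $r$ be the number of its coordinates that equal $p_i$. Then $2\le r\le m-1$.

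Arrange $1,\dots,m-1$ in a cycle. For $\ell<m$, let $S_\ell$ consist of the index $m$ and the $r-1$ consecutive elements of the cycle that start at $\ell$. These sets are distinct, because $1\le r-1\le m-2$.

Permute $p$ so that $i$ goes to $\ell$, $j$ goes to $m$, and the coordinates equal to $p_i$ occupy $S_\ell$. By Lemma 2, this produces points
$$q^\ell\in\operatorname{supp}\tau_{\ell m}\qquad(\ell=1,\dots,m-1).$$
They are distinct and have the same coordinate sum, so they are pairwise incomparable. Choose open neighborhoods $N_\ell$ of $q^\ell$ such that points of different neighborhoods are incomparable. Choose smooth functions $\chi_\ell\ge0$, compactly supported in $N_\ell$, with $\tau_{\ell m}(\chi_\ell)=1$. Put
$$G=\sum_{\ell<m}R^\varepsilon_{\ell m}[\chi_\ell].$$
By (4) and (5), we can fix $\varepsilon$ so small that, for every $\ell<m$,
$$A_\ell(G)>\tfrac12\qquad\text{and}\qquad\partial_\ell G\le\tfrac12\ \text{ on }Q\setminus N_\ell .$$
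Now let
$$F=G-\tfrac12\sum_{\ell<m}z_\ell-\Big(\max_Q\partial_mG\Big)z_m .$$
Then $A_\ell(F)>0$ for all $\ell<m$. No path credits feature $m$, and a path credits $\ell<m$ only if it meets $N_\ell$. So a path credits at most one feature.

### A.5. Completing the Proofs

*Theorem 2.* In either case we have a $C^1$ function $F$ with the two required properties. Choose $\eta>0$ with $2\eta<\min_{i<m}A_i(F)$. By density, some $\tilde F\in\mathcal F$ has all its partial derivatives within $\eta$ of those of $F-\eta\sum_iz_i$ on $Q$. Then
$$\partial_iF-2\eta\le\partial_i\tilde F\le\partial_iF\quad\text{on }Q .$$
The first inequality preserves property 1, and the second preserves property 2. ∎

*Theorem 1.* The method is admissible. Suppose it differs from IG.

For (a), take the model from Theorem 2. The method credits at least $m-1$ features, while an average of $k$ paths credits at most $k$. Hence $k\ge m-1$, a contradiction.

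For (b), uniqueness in Proposition 1 shows that $\mu_i$ is the weighted sum of the measures $d\gamma^r_i$ carried by the $k$ paths. So these paths cover $K$. In the case of a lead, $K$ meets all of $U_1,\dots,U_m$, since every $\alpha_i$ is positive. In the case of a tie, $K$ contains every permutation of $p$, and there are at least $\binom mr\ge m$ of these. In both cases $K$ contains $m$ pairwise incomparable points. Hence $k\ge m$, a contradiction. ∎

## B. Proof of Theorem 3 and Corollary 1

### B.1. Necessity

Suppose that $p,q\in K$ are incomparable and differ in at least three coordinates. After relabeling coordinates and possibly exchanging the two points,
$$p_1>q_1,\qquad p_2>q_2,\qquad p_3<q_3.$$
For $r=1,2,3$, choose $c_r$ strictly between $p_r$ and $q_r$. Put $g_r=(z_r-c_r)_+^2$ and $h_r=(c_r-z_r)_+^2$.

**Claim.** *Let $f$ be a product of such factors in distinct variables, with at least one factor of each type. If $f$ is positive somewhere on $K$, then $A(f)$ credits the variable of some $g$-factor.*

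Let $U=\{f>0\}$. This open set meets $K$, so $\mu_l(U)>0$ for some $l$. For each variable $r$ of $f$, the derivative $\partial_rf$ vanishes off $U$ and has a constant nonzero sign on $U$.

Suppose $A(f)=0$. Then $\mu_r(U)=0$ for every variable $r$ of $f$, so $l$ is not one of them. The model $z_lf$ then has the single nonzero attribution $\int f\,d\mu_l>0$. This contradicts Completeness, because $z_lf$ vanishes at $\mathbf 0$ and $\mathbf 1$.

So $A(f)\ne0$. Its entries sum to zero, so one is positive, and that entry must belong to a $g$-factor. This proves the claim.

Apply the claim to $g_1g_2h_3$, which is positive at $p$. Exchanging the labels 1 and 2 if necessary, we may assume that it credits feature 2. Then $\int g_1h_3\,d\mu_2>0$. Define
$$u=(2-z_2)\,g_1h_3,\qquad v=h_1g_3 .$$
We have $A_2(u)<0$ and $A_3(u)\le0$, so Completeness gives $A_1(u)>-A_3(u)\ge0$. Since $v(q)>0$, the claim and Completeness give $A(v)=\beta(e_3-e_1)$ with $\beta>0$.

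Choose $\lambda>0$ with $-A_3(u)<\lambda\beta<A_1(u)$, and let $F=u+\lambda v$. Then $A(F)$ credits features 1 and 3. On $Q$, however, $\partial_1F$ is positive only where $z_1>c_1$ and $z_3<c_3$, while $\partial_3F$ is positive only where $z_1<c_1$ and $z_3>c_3$. No path meets both regions. Hence no path has attribution $A(F)$. ∎

### B.2. Sufficiency

We use the following representation theorem (Friedman, 2004, Theorem 1; Lundstrom et al., 2022, Theorem 2). Suppose a method on $C^1$ models is linear and complete, gives zero to variables on which the model does not depend, and gives nonnegative attributions on nondecreasing models. Then $A(F)=\mathbb E\,P^\gamma(F)$ for a random monotone path whose law does not depend on $F$. By (1), admissible methods meet these hypotheses.

Parametrize paths by their coordinate sum $t\in[0,m]$, which makes each coordinate 1-Lipschitz. Let $\Gamma$ be the set of all paths contained in $K$. By uniqueness in Proposition 1,
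$$\mathbb E\int_0^m\operatorname{dist}(\gamma(t),K)\,dt=\sum_i\int\operatorname{dist}(z,K)\,d\mu_i=0.$$
So the random path lies in $\Gamma$ almost surely. Let $O\subseteq(0,m)$ be the open set of times at which some two paths of $\Gamma$ differ.

**Step 1: two separated paths move in one plane.** Suppose $\gamma,\gamma'\in\Gamma$ differ at time $t$. The two points are incomparable, so they differ in exactly two coordinates $i,j$. For all $s,s'$ near $t$, the points $\gamma(s)$ and $\gamma'(s')$ are still incomparable and still differ in $i$ and $j$. They therefore agree in all other coordinates, so those coordinates are constant near $t$ on both paths.

By connectedness, those coordinates are constant on the maximal interval around $t$ on which $\gamma\ne\gamma'$. Let $a\le b$ be the common positions of the two paths at the ends of this interval.

**Step 2: all paths lie in that plane.** Suppose $w\in K$ has coordinate sum $t$ and $w_k>\gamma_k(t)$ for some $k\notin\{i,j\}$. Then $w$ differs from each of $\gamma(t)$ and $\gamma'(t)$ in exactly one further coordinate, and is smaller there. Hence
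$$w_i\le\min\{\gamma_i(t),\gamma_i'(t)\}<b_i,$$
and likewise $w_j<b_j$. But $w_k>b_k$. So $w$ and $b$ are incomparable and differ in three coordinates, which is impossible. The case $w_k<\gamma_k(t)$ is excluded in the same way, using $a$.

Thus at each $t\in O$, all paths of $\Gamma$ agree outside one pair of coordinates. By Step 1, this pair and the remaining coordinates are locally constant. So they are constant on each component interval $J$ of $O$. At the ends of $J$, all paths of $\Gamma$ agree.

**Step 3: choosing the path.** Fix $F$ and a component $J$, with moving pair $\{i,j\}$. The attribution that a path of $\Gamma$ earns during $J$ is supported on $\{i,j\}$, and its sum is determined by the ends of $J$. It is therefore determined by its $i$th entry.

The expectation of that entry lies between its values on some two paths $\gamma,\gamma'\in\Gamma$. The curves $(1-\theta)\gamma+\theta\gamma'$, for $\theta\in[0,1]$, are monotone and have the same ends and the same constant coordinates on $J$. Their attributions are continuous in $\theta$. So one of them earns exactly the expected attribution during $J$.

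Use such a curve on each $J$, and use the common value of the paths of $\Gamma$ off $O$. The result is monotone and has coordinate sum $t$, so it is a Lipschitz path. Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Hence this path also earns the expected attribution off $O$. Summing the pieces gives $A(F)$. ∎

### B.3. Proof of Corollary 1

The method is admissible. Choose a smooth function $g\ge0$ whose zero set is the closed set $K$, and a smooth $F$ with $\partial_1F=g$. Then $A_1(F)=0$. The strictly monotone path $\gamma$ assigned to $F$ satisfies $\int g(\gamma)\,d\gamma_1=0$, so it lies in $K$.

Suppose some $p\in K$ is not on $\gamma$. The point of $\gamma$ with the same coordinate sum is incomparable with $p$, and so are all nearby points of $\gamma$. By strict monotonicity, all but finitely many of these differ from $p$ in all $m\ge3$ coordinates. This contradicts Theorem 3.

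So $K$ is the image of $\gamma$. Each coordinate maps $K$ homeomorphically onto $[0,1]$, and (3) identifies $\mu_i$ with $d\gamma_i$. Hence $A=P^\gamma$. ∎

## C. Proof of Proposition 3

Inactive features receive zero under both methods. Fix $F\in\mathcal G$, an active feature $i$ and $\varepsilon>0$. Let $L$ bound $|\partial_iF|$ at the points of differentiability in $Q$.

Choose a continuous cutoff $\psi$ with values in $[0,1]$, compactly supported in the open set where $F$ is $C^1$, and equal to one on all but an $\varepsilon$-fraction of the segment. The function
$$g=\psi\,\partial_iF+(1-\psi)L,$$
with the first term read as zero where $\psi=0$, is continuous. It is at least $\partial_iF$ at every point of differentiability in $Q$.

By polynomial approximation and the density of $\mathcal F$, there is $G\in\mathcal F$ with $g\le\partial_iG\le g+\varepsilon$ on $Q$. Every path allowed for $G-F$ gives feature $i$ a nonnegative attribution. Additivity then gives
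$$A_i(F)\le A_i(G)=\mathrm{IG}_i(G)\le\mathrm{IG}_i(F)+(2L+1)\varepsilon .$$
Let $\varepsilon\to0$, and apply the same argument to $-F$. ∎

## D. Counter-Examples

### D.1. Proof of Proposition 2

Shapley–Shubik averages the $m!$ paths that move the active features one at a time. Both methods in the proposition average a permutation-invariant family of paths specified in the coordinates of $Q$. So both satisfy the three axioms.

On $z_1^2z_2$, IG gives feature 1 the value $2/3$. Shapley–Shubik gives $1/2$. The method in (b) gives
$$\frac1m\Big(0+1+\frac23(m-2)\Big)=\frac{2m-1}{3m}.$$
By density, both methods differ from IG on some model in $\mathcal F$.

It remains to express Shapley–Shubik with $m-1$ paths. Fenchel's theorem (Fenchel, 1929; see also Hanner and Rådström, 1951) states that, for $d\ge1$, every point in the convex hull of a compact connected subset of $\mathbb R^d$ is a convex combination of at most $d$ of its points.

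Fix $F$ and parametrize the $m!$ paths on $[0,1]$. Every pointwise convex combination of them is again a monotone path, and its attribution is continuous in the coefficients. These attributions therefore form a compact connected set. By Completeness, the set lies in an affine space of dimension $m-1$. Its convex hull contains the Shapley–Shubik attribution, so Fenchel's theorem supplies the required $m-1$ paths and weights. ∎

### D.2. The Hypotheses Are Needed

**Symmetry.** Moving the active features one at a time, in index order, is additive and satisfies ASI. It uses one fixed path and differs from IG.

**ASI.** Lundstrom and Razaviyayn (2023, Appendix A) give a symmetry-preserving method with one fixed monotone path that differs from IG.

**Additivity.** Use the straight segment if the function induced on $Q$ is symmetric in some two variables. Otherwise move the features one at a time, in index order. This one-path method is symmetry-preserving and satisfies ASI. It differs from IG on every model sufficiently $C^1$-close to $z_1z_2+\sum_i i\,z_i$.

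**Monotonicity.** One model-dependent non-monotone curve reproduces Shapley–Shubik. The attributions of two orderings related by an adjacent exchange differ by $\delta(e_i-e_j)$, which is the attribution of a loop around a rectangle in an $(i,j)$-plane. So Shapley–Shubik differs from the attribution of any one ordering by a finite linear combination of such vectors.

Shrinking a rectangle to a point produces every multiple of its vector by a factor in $[0,1]$, by continuity. Repeating or reversing the loop then produces every real multiple. Traveling from the baseline to a loop and back along the same segment earns nothing. Adding finitely many such excursions to one ordering gives the required curve.
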